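# Efficient Combinations of Onesided Crossvalidation Bandwidths for Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mammen, Martínez Miranda, Nielsen and Sperlich (2010) proved a limit theorem for linear combinations of indirectly crossvalidated bandwidths. They asked whether some choice of kernels and weights reaches the efficiency bound of Hall and Johnstone (1992). We answer this question for compactly supported second order kernels that are Lipschitz on each side of the origin. No finite combination reaches the bound. We compute the smallest excess variance for a given length of support, above an explicit threshold, and show that three onesided kernels attain it. An infinite combination of onesided kernels does reach the bound, for every density of Sobolev smoothness greater than 9/4. Its kernels and its summable weights depend neither on the sample size nor on the density. We also determine which densities with a square integrable second derivative obey the original limit theorem for all finite combinations.

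Keywords: bandwidth choice, do-validation, efficiency, indirect crossvalidation, spectral factorization.

## 1 Introduction

The least-squares crossvalidation bandwidth of Rudemo (1982) and Bowman (1984) misses the minimizer of the integrated squared error (ISE) by a relative error of order $n^{-1/10}$, see Hall and Marron (1987). This rate cannot be improved, so selectors are compared through their asymptotic variance. For sufficiently smooth densities, Hall and Johnstone (1992) found the smallest possible variance, and reached it by means of an efficient estimator of $\int f'^2$. The rules of Sheather and Jones (1991) and Chiu (1991) aim at the minimizer of the mean ISE (MISE) and stay above this bound.

Indirect crossvalidation needs no pilot estimator. It crossvalidates with an auxiliary kernel and rescales the result. Onesided auxiliary kernels go back to Hart and Yi (1998) in regression and to Martínez-Miranda, Nielsen and Sperlich (2009) for densities. Savchuk, Hart and Sheather (2010) matched the variance of plug-in with two-scale kernels that change with $n$.

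Mammen et al. (2010, 2011) derived the limit law of any finite linear combination of such bandwidths, do-validation being their main example. The variance is the Hall–Johnstone bound plus a multiple of a constant $Q$ determined by the kernels and weights. For the Epanechnikov kernel they found $Q=2.19$ for do-validation, $0.72$ for plug-in, and $0.51$ for the best mixture of plug-in and crossvalidation. Mammen et al. (2014) lowered the first value to $1.29$. Whether $Q=0$ is possible was left open, see equation (11) of Mammen et al. (2010).

We give three results, all for the kernels described in (B1) below.

* Theorem 1 replaces their Hölder condition on $f''$ by a weaker Fourier condition, which is also necessary when $f''$ is square integrable.
* Theorem 2 minimizes $Q$ exactly over finite combinations with a given length of support, above an explicit threshold. The minimum is positive.
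* Theorem 3 gives one fixed series of onesided crossvalidation bandwidths with $Q=0$. It attains the Hall–Johnstone bound whenever $f$ has Sobolev smoothness above $9/4$. This covers all densities admitted by Mammen et al. (2010).

Several of our tools are classical. The stochastic expansions follow the pattern of Hall (1984) and Hall and Marron (1987). Modifying crossvalidation frequency by frequency is the idea of Chiu (1991), and kernels with widely separated scales appear in Savchuk et al. (2010). We build kernels by the factorization method of Wiener and Hopf (see Krein, 1962), together with a logarithmic integral identity known in control theory as Bode's formula. The exponent $9/4$ is the threshold for root-$n$ estimation of $\int f'^2$ in Bickel and Ritov (1988).

Section 2 defines the selectors and Section 3 states the theorems. Section 4 evaluates the constants for the Epanechnikov kernel. The proofs are in the Appendix.

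## 2 Combined bandwidth selectors and their reach

Let $X_1,\dots,X_n$ be independent with density $f$, and put
$$\widehat f_{h,L}(x)=\frac1{nh}\sum_{i=1}^nL\Big(\frac{X_i-x}{h}\Big).$$
The estimator of interest is $\widehat f_{h,K}$. Let $\widetilde h$ minimize $\mathrm{ISE}(h)=\int(\widehat f_{h,K}-f)^2$ and let $h_0$ minimize its expectation. Minimizers are global over $h>0$. We take any measurable choice, and the value $0$ if there is none.

Write $R(g)=\int g^2$, $\mu_r(g)=\int u^rg(u)du$, $k_r=\mu_r(K)$, $c_1=R(K)$ and $c_2=k_2^2$. For a kernel with $L(0)=0$, the indirect bandwidth is the minimizer of
$$\mathrm{CV}_L(h)=\int\widehat f_{h,L}^{\,2}-\frac2n\sum_{i=1}^n\widehat f_{h,L}(X_i),$$
multiplied by $[c_1\mu_2(L)^2/\{c_2R(L)\}]^{1/5}$. This bandwidth does not change when $L$ is rescaled. We therefore assume that selection kernels are *calibrated*, meaning that $\mu_2(L)^2/R(L)=c_2/c_1$. The factor is then one.

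With $\widehat h_j$ the minimizer of $\mathrm{CV}_{L_j}$, the class of Mammen et al. (2010) is
$$\widehat h=w_0h_0+\sum_{j=1}^Jw_j\widehat h_j,\qquad\sum_{j=0}^Jw_j=1.\tag{1}$$
The weights may be negative. The term $h_0$ represents an ideal plug-in rule, and (1) is *feasible* if $w_0=0$.

A kernel is *onesided* if it vanishes on $(-\infty,0]$. A combination has *reach* at most $A$ if each $L_j$ is supported in an interval of length $A$ containing $0$. In that case pairs of observations more than $Ah$ apart do not enter the criteria.

Put $L^-(u)=L(-u)$ and
$$g_L=\frac{c_1}{R(L)}(L*L^--L-L^-),\qquad\kappa=K*K^-,$$
with $g_L(0)$ defined by continuity. Further let
$$\psi=\sum_{j\ge1}w_j(ug_{L_j})',\qquad\Psi=(u\kappa)',\qquad Q=2R(\psi-\Psi).\tag{2}$$
In the notation of Mammen et al. (2010), $H=2\Psi$ and $\sum_jw_j(c_1/c_{1,j})H_j=2\psi$. Their equation (11) is thus $Q=0$.

## 3 Asymptotic theory

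Let $\varphi$ be the characteristic function of $f$. We use the following assumptions.

(B1) $K$ and the $L_j$ have compact support and are Lipschitz on $(-\infty,0)$ and on $(0,\infty)$. They have integral one, first moment zero and a nonzero second moment. Moreover $L_j(0)=0$, and $K$ is scaled to vanish outside $[-1,1]$.

(B2) $\int t^4|\varphi(t)|^2dt<\infty$.

(B3) $\int_{|t|>T}|\varphi(t)|^2dt=o(T^{-9/2})$ as $T\to\infty$.

(B4) $\int|t|^{2s}|\varphi(t)|^2dt<\infty$ for some $s>9/4$.

Clearly (B4) implies (B3), which implies (B2). Mammen et al. (2010) assume that $f''$ is bounded, integrable and Hölder continuous with exponent $\delta>1/2$. Then $\int|f''(x+u)-f''(x)|^2dx=O(|u|^\delta)$, so (B4) holds. Condition (B4) also allows jumps in $f''$. Their kernels must have Hölder continuous derivatives away from zero. Condition (B1) admits in addition the Epanechnikov kernel and its onesided versions.

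Put $V=\mathrm{Var}f''(X_1)$ and
$$a=\Big\{\frac{c_1}{c_2R(f'')n}\Big\}^{1/5},\qquad\sigma_{\rm HJ}^2=\frac4{25}c_1^{-2/5}c_2^{-3/5}R(f'')^{-8/5}V,$$
$$C_{f,K}=\frac1{25}c_1^{-7/5}c_2^{-3/5}R(f'')^{-3/5}R(f).$$
Here $\sigma^2_{\rm HJ}$ is the bound of Hall and Johnstone (1992). It serves as our benchmark, and the proofs do not use its optimality. Let $h_j$ minimize $\mathrm E\,\mathrm{CV}_{L_j}$ and put $\beta_n=\sum_{j\ge1}w_j(h_j-h_0)$.

**Theorem 1. Limit law under the weakest smoothness condition.** *Assume (B1) and (B2).*

*(a) Every finite combination (1) satisfies, in distribution,*
$$n^{3/10}(\widehat h-\widetilde h-\beta_n)\to N(0,\sigma_{\rm HJ}^2+C_{f,K}Q),$$
$$n^{3/10}(\widehat h-h_0-\beta_n)\to N(0,2C_{f,K}R(\psi)).$$

*(b) Under (B3) we have $\beta_n=o(n^{-3/10})$, so $\beta_n$ may be omitted.*

*(c) Conversely, suppose that $n^{3/10}(\widehat h_1-\widetilde h)$ has a centred normal limit for every onesided kernel $L_1$ satisfying (B1). Then (B3) holds.*

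For the next result let $P_r$ be the Legendre polynomials and $e_r=\int_{-A}^A\Psi(u)P_r(u/A)du$. Define
$$Q_*(A)=2\int_{|u|>A}\Psi^2+\frac1A\Big\{e_0^2+5e_2^2+9\Big(e_4+\frac{105c_2}{A^4}\Big)^2\Big\}.\tag{3}$$
Put $A_0=(80c_2/c_1)^{1/5}$. The Cauchy–Schwarz inequality gives $A_0<2$.

**Theorem 2. The best finite combination.** *Assume (B1), and consider finite combinations of reach at most $A$, where $A>A_0$.*

*(a) Over feasible combinations, the minimum of $Q$ is $Q_*(A)$ and the minimum of $2R(\psi)$ is $315^2c_2^2A^{-9}$. Each is attained by a combination of three onesided kernels. For $A\ge2$,*
$$Q_*(A)=\frac{180k_2^2+225(3k_2-7k_4/A^2)^2}{A^5}.\tag{4}$$

*(b) For $A\ge2$ and arbitrary $w_0$ we have $Q\ge180k_2^2A^{-5}$. Hence no finite combination has $Q=0$.*

*(c) If $w_1,\dots,w_J\ge0$ and $A\ge2$, then $Q\ge1/A$. For all large $A$ a single onesided kernel achieves $Q\le C/A$, where $C$ depends only on $K$.*

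So one onesided kernel can come arbitrarily close to the bound, and negative weights accelerate the approach from $A^{-1}$ to $A^{-5}$. The bound itself is reached with $J=\infty$.

**Theorem 3. An efficient infinite combination.** *Let $K$ satisfy (B1). There exist weights with $w_1+w_2+w_3=1$, an integer $l_0$, and calibrated onesided kernels $L_1,L_2,L_3$ and $L_l^\pm$, $l\ge l_0$, that satisfy (B1), all depending only on $K$, such that*
$$\widehat h_\infty=\sum_{j=1}^3w_j\widehat h_j+\sum_{l=l_0}^\infty2^{-l}(\widehat h_l^+-\widehat h_l^-)\tag{5}$$
*has the following properties. Here $\widehat h_l^\pm$ minimizes $\mathrm{CV}_{L_l^\pm}$.*

*(a) The series for $\psi$ in (2) converges absolutely in $L^2$, and $Q=0$.*

*(b) For every $f$ satisfying (B4), the series (5) converges absolutely with probability tending to one, and*
$$\widehat h_\infty-\widetilde h=\frac{2k_2a^4}{5c_1}\sum_{i=1}^n\{f''(X_i)-\mathrm Ef''(X_i)\}+o_p(n^{-3/10}).$$
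*Consequently, in distribution,*
$$n^{3/10}(\widehat h_\infty-\widetilde h)\to N(0,\sigma_{\rm HJ}^2),\qquad n\{\mathrm{ISE}(\widehat h_\infty)-\mathrm{ISE}(\widetilde h)\}\to\frac{2V}{5R(f'')}\chi_1^2.$$
*The same holds if the series is cut at any deterministic $l_n\to\infty$.*

Part (b) does not follow from part (a) and Theorem 1, because at any given $n$ all but finitely many terms are outside their asymptotic regime. We give the two kernels of each pair a common component that shrinks both bandwidths until $n$ is large enough for that pair.

## 4 Comparison with competing selectors

For the Epanechnikov kernel, $c_1=3/5$, $k_2=1/5$ and $k_4=3/35$. Formula (4) becomes
$$Q_*(A)=\{7.2+81(1-A^{-2})^2\}A^{-5},\qquad A\ge2.$$
The first four rows of the table are from Mammen et al. (2010, 2014).

| Selector | $Q$ |
|---|---|
| Do-validation (reach 1.862) | 2.19 |
| Indirect do-validation, Gaussian kernel | 1.29 |
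| Plug-in | 0.72 |
| Best mixture of plug-in and crossvalidation | 0.51 |
| Best feasible combination of reach 1.862, from (3) | 2.17 |
| Best feasible combination of reach 2 | 1.65 |
| Best feasible combination of reach 3 | 0.293 |
| Best feasible combination of reach 4 | 0.077 |
| Best feasible combination of reach 6 | 0.011 |
| The series (5) | 0 |

The constant of do-validation is within one percent of the optimum for its reach. Any substantial gain needs longer kernels, and reach 3 already beats the mixture with plug-in.

These comparisons are asymptotic, for fixed $f$, and we make no claim about finite samples. In particular the supports of the kernels in (5) grow extremely fast, so Theorem 3 should be read as an existence result.

## Appendix

**Notation.** Write $\varphi_g(t)=\int e^{itu}g(u)du$ and $g_h=g(\cdot/h)/h$. A dot denotes the derivative in the logarithm of the argument, so $\dot G(t)=tG'(t)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

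Let $\mathcal W_A$ be the space of functions $G=\lambda+\varphi_g$ with $G(t)=O(t^4)$ at zero, where $\lambda\in\mathbb R$ and $g$ is real, even, Lipschitz and supported in $[-A,A]$. Then $\lambda=G(\infty)$, and $\dot G=-\varphi_{(ug)'}$ is bounded and square integrable. Let $\mathcal G_A$ be the affine subspace on which $G(t)=c_2t^4/4+O(t^6)$. Call $G$ *positive* if $G(t)\ge c\min(t^4,1)$. Every $G\in\mathcal W_A$ satisfies $|G(t)|\le C\min(t^4,1)$, so positivity is an open condition in finite dimensional subspaces.

For $G\in\mathcal G_A$ define
$$\mathcal C_G(h)=\frac{c_1}{nh}+U_g(h),\qquad U_g(h)=n^{-2}\sum_{i\ne i'}g_h(X_i-X_{i'}).$$
Let $L$ be calibrated with reach at most $A$, and put $\lambda=c_1/R(L)$. Then
$$G_L:=\lambda+\varphi_{g_L}=\lambda|1-\varphi_L|^2\in\mathcal G_A,\qquad\mathcal C_{G_L}=\lambda\,\mathrm{CV}_L\quad\text{a.s.}$$

For $G\in\mathcal W_A$ with $G\ge0$ and $\lambda>0$ put
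$$I(G)=\frac1{2\pi}\int\{G-\lambda-\lambda\log(G/\lambda)\}dt.$$
The integrand is nonnegative. The integral is finite because $G$ is analytic and $\varphi_g\in L^1$. The integrand is convex and homogeneous in $(G,\lambda)$, so $I$ is convex and subadditive, and $I(cG(\cdot/\delta))=c\delta I(G)$. Convexity is strict along a segment unless its endpoints are proportional. In particular it is strict within $\mathcal G_A$.

**Building blocks.** Let $b$ be even, smooth and compactly supported, and let $q$ be odd. Then $\int_0^tv^q\varphi_b(v)dv$ is a constant plus the transform of $\pm b^{(q)}(u)/u$, which is again even and smooth.

Take an even smooth density $b$ on $[-A_0/4,A_0/4]$. Put $\rho(t)=c\int_{|t|}^\infty v^3\varphi_b(v)^2dv$, normalized by $\rho(0)=1$. Then $\rho$ is the transform of an even smooth function on $[-A_0/2,A_0/2]$. It decreases strictly on $[0,\infty)$, and $\rho(t)=1+O(t^4)$. For $r=1,2$ and $l\ge0$ put
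$$\theta_{r,l}(t)=2r\int_0^tv^{2r-1}\rho(2^lv)dv,\qquad\Gamma_{r,l}=\theta_{r,l}-\theta_{r,l+1}=4^{-rl}\Gamma_{r,0}(2^l\cdot).$$
We have $\theta_{r,l}(t)=t^{2r}+O(t^6)$. Each $\Gamma_{r,0}$ lies in $\mathcal W_{A_0}$. The function $\dot\Gamma_{r,0}$ is rapidly decreasing, strictly positive off zero, and $O(t^6)$ at zero. Also $G^\circ=c_2\theta_{2,0}/4$ is a positive element of $\mathcal G_{A_0}$.

Write $\Gamma=\Gamma_{1,0}$. Uniformly over any uniformly bounded family of functions $G\ge0$ in $\bigcup_A\mathcal W_A$,
$$I(G+\tau\Gamma)\to\infty\quad\text{as }\tau\to\infty.\tag{6}$$
Indeed, on the interval where $\Gamma\le\Gamma(\infty)/4$, the function $G+\tau\Gamma$ is eventually at most half its value at infinity. There the integrand is at least $(\log2-\frac12)\tau\Gamma(\infty)$.

**Lemma 1.** *(i) If $G\in\mathcal G_A$ is positive, then $G=\lambda|1-\varphi_L|^2$ for a kernel $L$ on $[0,A]$ that satisfies (B1) and $\lambda R(L)=I(G)$. In particular, if $I(G)=c_1$, then $L$ is calibrated and $G=G_L$.*

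*(ii) Every onesided kernel satisfying (B1) has $I(|1-\varphi_L|^2)\le R(L)$.*

*Proof.* (i) Dividing by $\lambda$, we may work with $G=1+\varphi_g$. The function $\Omega(t)=\log\{G(t)(1+t^{-2})^2\}$ is smooth and even, and $\Omega$, $\Omega'$ and $t\Omega$ are in $L^2$. Hence $\Omega=\varphi_\omega$ for a real, even, bounded, continuous and integrable $\omega$.

Put $\omega_+=\omega1_{(0,\infty)}$ and $e(u)=e^{-u}1_{(0,\infty)}(u)$. With $\delta_0$ the unit mass at zero, define $L$ by
$$\delta_0-L=(\delta_0-e)^{*2}*\sum_{q\ge0}\omega_+^{*q}/q!.$$
Since $|1-\varphi_e|^2=t^2/(1+t^2)$ and $2\,\mathrm{Re}\,\varphi_{\omega_+}=\Omega$, we get $|1-\varphi_L|^2=G$.

The function $L$ is real, bounded, integrable and onesided. It differs from $2e-\omega_+$ by a continuous function that vanishes at zero. Using $\int\log(1+t^{-2})dt=2\pi$ we obtain
$$L(0+)=2-\omega(0)=-\frac1{2\pi}\int\log G.$$
The identity $|1-\varphi_L|^2=G$ implies
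$$L(u)=\int_0^\infty L(v)L(u+v)dv-g(u),\qquad u>0.\tag{7}$$
Letting $u\downarrow0$ gives $R(L)=g(0)+L(0+)=I(G)$.

To find the support, note that
$$(1-\varphi_L)(1-\overline{\varphi_e})^2=G\exp(-\overline{\varphi_{\omega_+}}).$$
The right side is the transform of a measure on $(-\infty,A]$. So $L*(\delta_0-e^-)^{*2}$ vanishes on $(A,\infty)$. An integrable $F$ with $F(u)=\int_u^\infty e^{u-v}F(v)dv$ on $(A,\infty)$ has derivative zero there, and hence vanishes there. Applying this twice shows that $L=0$ on $(A,\infty)$.

For $d>0$, equation (7) shows that $F(u)=|L(u+d)-L(u)|$ satisfies $F(u)\le Cd+\|L\|_\infty\int_u^AF$ on $(0,A]$. By Gronwall's inequality, $L$ is Lipschitz on $(0,\infty)$. The moment conditions follow from the expansion of $G$ at zero.

(ii) Put $G=|1-\varphi_L|^2=1+\varphi_g$. The function $1-\varphi_L$ is bounded and analytic in the upper half plane, so
$$\log|1-\varphi_L(iy)|^2\le\frac1\pi\int\frac{y}{t^2+y^2}\log G(t)dt.$$
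Multiply by $y$ and let $y\to\infty$. This gives $-2L(0+)\le\pi^{-1}\int\log G$. Hence $R(L)=g(0)+L(0+)\ge I(G)$. ∎

**Lemma 2.** *Let $A>A_0$. There is a positive $G_*\in\mathcal G_A$ with $I(G_*)<c_1$. Every $G\in\mathcal G_A$ can be written as $\sum_{j=1}^3w_jG_{L_j}$, with $\sum w_j=1$ and calibrated kernels $L_j$ on $[0,A]$ satisfying (B1).*

*Proof.* The function $p(u)=u^2-3Au/4$ on $[0,A]$ has $\mu_0(p)\ne0$, $\mu_1(p)=0$ and
$$\mu_2(p)^2/R(p)=A^5/80>c_2/c_1.$$
Approximating $p/\mu_0(p)$ in $L^2$, we find a kernel $L$ on $[0,A]$ that satisfies (B1) and $\mu_2(L)^2/R(L)>c_2/c_1$. By Lemma 1(ii), the element $c_2\mu_2(L)^{-2}|1-\varphi_L|^2$ of $\mathcal G_A$ has $I<c_1$. A convex combination with a small weight on $G^\circ$ gives $G_*$.

By (6), $G^*=G_*+\tau\Gamma$ has $I(G^*)>c_1$ for some $\tau>0$. Take a two-dimensional affine plane in $\mathcal G_A$ that contains $G$, $G_*$ and $G^*$. Its positive elements form an open convex set, on which $I$ is strictly convex and therefore continuous.

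Join $G_*$ to three points near $G^*$ that lie in different directions. Each of the three segments contains a point with $I=c_1$, and by Lemma 1(i) these points have the form $G_{L_j}$. They are not collinear, because a strictly convex function takes a value at most twice on a line. So their affine span is the plane, which contains $G$. ∎

From now on $\|\cdot\|$ is the $L^2$ norm of a random variable.

**Lemma 3.** *Let $Z(x)=m(x)+\int_0^x\zeta(y)dy$ on an interval containing $0$, with $m$ deterministic. Suppose that $m(x)\ge c\min(x^2,1)W(x)$, where $W\ge1$ and $W(y)\le CW(x)$ for $y$ between $0$ and $x$. Suppose also that*
$$\sup_{|y|\le1}\|\zeta(y)\|+\int\frac{\|\zeta(y)\|}{W(y)}dy\le\eta.$$
*Let $0<r\le1$. Then, with probability at least $1-C'\eta^2/r^2$, we have $Z(x)\ge m(x)/2$ for all $|x|\ge r$. The constant $C'$ depends only on $c$ and $C$.*

*Proof.* For $|x|\ge r$,
$$\frac1{m(x)}\Big|\int_0^x\zeta\Big|\le\frac Cc\int\frac{|\zeta(y)|\,dy}{W(y)\max\{r,\min(|y|,1)\}^2}.$$
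By Minkowski's inequality the right side has norm $O(\eta/r)$. Now use Chebyshev's inequality. ∎

For a bounded, even and compactly supported $\xi$, the Hoeffding decomposition is
$$U_\xi(h)-\mathrm EU_\xi(h)=2(1-n^{-1})(\mathbb P_n-\mathbb P)(\xi_h*f)+D_\xi(h).$$
Here $\mathbb P_n$ is the empirical measure and $D_\xi$ is the degenerate part. Under (B2), $f$ is bounded and the density of $X_1-X_2$ is at most $R(f)$. Therefore
$$\|D_\xi(h)\|^2\le\frac{2R(f)R(\xi)}{n^2h},\qquad\|(\mathbb P_n-\mathbb P)v\|^2\le\frac{CR(v)}n.\tag{8}$$

**Lemma 4.** *Assume (B1) and (B2). Consider either of two cases.*

* *$\mathcal C=\mathcal C_G$ with $G\in\mathcal G_A$, $G\ge0$ and $\lambda>0$. Put $\xi=(ug)'$ and $d=0$.*
* *$\mathcal C=\mathrm{ISE}$. Put $\xi=\Psi$ and $d=1$.*

*For large $n$, $M=\mathrm E\,\mathcal C$ has a unique minimizer $h_M$, and $h_M/a\to1$. With probability tending to one $\mathcal C$ has a minimizer, and it equals*
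$$h_M+\frac{na^2}{5c_1}\{D_\xi(a)-2dk_2a^2(\mathbb P_n-\mathbb P)f''\}+o_p(a^{3/2}).\tag{9}$$
*Under (B3), $h_M=a+o(a^{3/2})$.*

*Proof. The mean.* In the first case
$$M(h)=\frac{c_1}{nh}+\frac{1-n^{-1}}{2\pi}\int G(ht)|\varphi(t)|^2dt+\text{const}.\tag{10}$$
In the second case put $G=|1-\varphi_K|^2\in\mathcal G_2$. Then
$$M(h)=\frac{c_1}{nh}+\frac1{2\pi}\int\{G(ht)-n^{-1}\varphi_\kappa(ht)\}|\varphi(t)|^2dt.$$
The functions $G/t^4$, $\dot G/t^4$ and $\ddot G/t^4$ are bounded, with limits $c_2/4$, $c_2$ and $4c_2$ at zero. By dominated convergence,
$$\frac{na}{c_1}\{M(ae^x)-M(a)\}\to e^{-x}+\frac{e^{4x}}4-\frac54,\tag{11}$$
locally uniformly, together with the first two derivatives.

Next, $\int G(ht)|\varphi|^2dt\ge c\min(h^4,1)$. For $h\le1$ this follows by integrating near $t=0$. For $h\ge1$ the integral is positive and continuous, and it has a positive limit. So the left side of (11) is at least $cW(x)-C$, where
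$$W(x)=e^{-x}+\min(e^{4x},a^{-4}).$$
Thus $h_M$ is unique and $h_M/a\to1$. Moreover $m(x)=(na/c_1)\{M(h_Me^x)-M(h_M)\}$ satisfies the condition of Lemma 3, and $m''(x)\to5$ as $n\to\infty$ and $x\to0$.

We have $|\dot G(t)-c_2t^4|\le C\min(t^4,t^6)$. Under (B3), splitting the integral into dyadic blocks gives
$$|\dot M(a)|\le\frac Cn+C\int\min\{(at)^4,(at)^6\}|\varphi|^2dt=o(a^{9/2}).$$
With (11) this yields $h_M=a+o(a^{3/2})$.

*The noise.* The function $U_g$ is locally Lipschitz, with $\dot U_g=-U_{(ug)'}$ almost everywhere. Also
$$\mathrm{ISE}(h)=\frac{c_1}{nh}+U_\kappa(h)-2\mathbb P_n(K_h*f)+R(f).$$
In both cases, therefore,
$$\dot{\mathcal C}(h)-\dot M(h)=(\mathbb P_n-\mathbb P)v^{(h)}-D_\xi(h),\tag{12}$$
where $v^{(h)}$ has transform $\nu(ht)\varphi(t)$. In the first case $\nu=2(1-n^{-1})\dot G$. In the second, $\nu=2(1-n^{-1})\dot\varphi_\kappa-2\dot\varphi_K$.

In both cases $|\nu(t)|\le Ct^2$ and $\int|\nu|^2\le C$. By (8), the process $\zeta(y)=(na/c_1)(\dot{\mathcal C}-\dot M)(h)$, with $h=h_Me^y$, satisfies
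$$\|\zeta(y)\|\le Ca^{1/2}\{e^{-y/2}+a^{-2}\min(h^2,h^{-1/2})\}.$$
So Lemma 3 applies with $\eta=Ca^{1/2}$ to $Z(x)=(na/c_1)\{\mathcal C(h_Me^x)-\mathcal C(h_M)\}$. A minimizer $\widehat x$ of $Z$ exists with probability tending to one, and $\widehat x=O_p(a^{1/2})$.

If $h/a\to1$, then $a^{-2}v^{(h)}\to2dk_2f''$ in $L^2$ by dominated convergence. Also $R(\xi_h-\xi_a)=o(1/a)$, by continuity of dilation in $L^2$. Put
$$\zeta_0=\frac{na}{c_1}\{2dk_2a^2(\mathbb P_n-\mathbb P)f''-D_\xi(a)\}.$$
By (8), $\|\zeta(y)-\zeta_0\|=o(a^{1/2})$ uniformly in $|y|\le Ca^{1/2}$. Integrating, we get for every fixed $C$
$$\sup_{|x|\le Ca^{1/2}}\big|Z(x)-\tfrac52x^2-\zeta_0x\big|=o_p(a).\tag{13}$$
Hence $\widehat x=-\zeta_0/5+o_p(a^{1/2})$, which is (9). ∎

**Proof of Theorem 1.**

(a) Lemma 4 gives
$$\widehat h-\widetilde h-\beta_n=\frac{na^2}{5c_1}\{D_{\psi-\Psi}(a)+2k_2a^2(\mathbb P_n-\mathbb P)f''\}+o_p(a^{3/2}),\tag{14}$$
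and $\widehat h-h_0-\beta_n=na^2D_\psi(a)/(5c_1)+o_p(a^{3/2})$. Since $na^5=c_1/\{c_2R(f'')\}$, it suffices to show that $n^{1/2}(\mathbb P_n-\mathbb P)f''$ and $na^{1/2}D_\xi(a)$ converge to independent centred normal variables with variances $V$ and $2R(f)R(\xi)$.

We use the martingale argument of Hall (1984). Let $v=f''-\mathbb Pf''$, and let $Y(x,y)=\xi_a(x-y)+O(1)$ be the degenerate kernel. The two statistics are the sums of the martingale differences
$$n^{-1/2}v(X_i)\qquad\text{and}\qquad2n^{-1}a^{1/2}\sum_{i'<i}Y(X_{i'},X_i).$$
Put $Y_2(x,y)=\mathrm E\,Y(x,X_1)Y(y,X_1)$. Since $f$ is bounded,
$$|Y_2(x,y)|\le C+Ca^{-1}1\{|x-y|\le Ca\},\qquad\mathrm EY^4=O(a^{-3}),\qquad a\,\mathrm EY^2\to R(f)R(\xi).$$
The summed conditional variances of the second array thus have mean tending to $2R(f)R(\xi)$ and variance $O(a+n^{-1})$. The fourth moments of this array sum to $O(n^{-2}a^{-1}+n^{-1})$. The first array satisfies Lindeberg's condition because $\mathbb Pv^2<\infty$.

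The summed conditional covariance is $2n^{-3/2}a^{1/2}\sum_i(n-i)z(X_i)$, where $z$ is the centred version of $\xi_a*(vf)$. Young's inequality gives $\mathbb Pz^2\le C$, so this sum has mean zero and variance $O(a)$. The martingale central limit theorem completes the proof of (a).

(b) This follows from the last statement of Lemma 4.

(c) By (a), the hypothesis implies $h_1-h_0=o(a^{3/2})$ for every calibrated onesided $L_1$. By (11), the mean $M_G$ of $\mathcal C_G$ then satisfies $\dot M_G(h_0)=o(a^{9/2})$ for $G=G_{L_1}$. This quantity is affine in $G$, by (10). So Lemma 2 extends the relation to all $G\in\mathcal G_2$.

Subtracting the relations for $G^\circ+\Gamma$ and $G^\circ$ gives
$$\int\dot\Gamma(h_0t)|\varphi(t)|^2dt=o(h_0^{9/2}).$$
Now $\dot\Gamma$ is nonnegative and bounded away from zero on $1/2\le|t|\le4$. For every large $T$ there is an $n$ with $1/2\le h_0T\le2$. Hence $\int_{T<|t|\le2T}|\varphi|^2=o(T^{-9/2})$. Summing over dyadic blocks proves (B3). ∎

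**Proof of Theorem 2.**

(a) Put $g=\sum_{j\ge1}w_jg_{L_j}$. The expansion of $G_{L_j}$ at zero gives $\mu_2(g)=0$ and $\mu_4(g)=6c_2(1-w_0)$. Integration by parts gives $\mu_r(\psi)=-r\mu_r(g)$. For $w_0=0$, therefore, $\psi$ is supported in $[-A,A]$ and
$$\mu_0(\psi)=\mu_2(\psi)=0,\qquad\mu_4(\psi)=-24c_2.\tag{15}$$
Equivalently, the integrals of $\psi$ against $P_0(u/A)$, $P_2(u/A)$ and $P_4(u/A)$ are $0$, $0$ and $-105c_2/A^4$. Since $\int_{-A}^AP_r(u/A)^2du=2A/(2r+1)$, Bessel's inequality gives $Q\ge Q_*(A)$ and $2R(\psi)\ge315^2c_2^2A^{-9}$.

Equality holds in the first bound for $\psi=(\Psi+p)1_{[-A,A]}$, where $p$ is the even polynomial of degree at most four determined by (15). For this $\psi$ put $g(u)=u^{-1}\int_0^u\psi$. On $[-A,A]$ this is $\kappa$ plus a polynomial, and it vanishes for $|u|\ge A$. So $g$ is Lipschitz, and $\varphi_g-\varphi_g(0)\in\mathcal G_A$ by (15). Lemma 2 supplies the three kernels. The second bound is attained in the same way, with $\Psi$ replaced by zero.

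Finally, $\mu_2(\kappa)=2k_2$ and $\mu_4(\kappa)=2k_4+6c_2$. For $A\ge2$ this gives
$$e_0=0,\qquad e_2=-\frac{6k_2}{A^2},\qquad e_4+\frac{105c_2}{A^4}=\frac{15k_2}{A^2}-\frac{35k_4}{A^4},$$
and (4) follows.

(b) The first two constraints in (15) hold for every $w_0$. Hence $Q\ge5e_2^2/A=180k_2^2A^{-5}$.

(c) We have $\int g_L=-c_1/R(L)<0$. For nonnegative weights, integration by parts gives
$$\int_{-A}^A(\psi-\Psi)(u)\,(1+\log|u/A|)\,du=\int(\kappa-g)\ge1.$$
Since $\int_{-A}^A(1+\log|u/A|)^2du=2A$, we get $Q\ge1/A$.

For the upper bound put $z=(A-2)/A_0$. For $|\tau|\le1/2$ let
$$G(t)=(1+\tau)\varphi_\kappa(t)\frac{\Gamma(zt)}{\Gamma(\infty)}+z^{-4}G^\circ(zt).$$
This is a positive element of $\mathcal G_A$ with $\lambda=z^{-4}G^\circ(\infty)$. Because $0\le\varphi_\kappa(t)\le C/t^2$,
$$\log\frac{G^\circ(zt)}{G^\circ(\infty)}\le\log\frac{G(t)}\lambda\le\log\Big(1+\frac C{\lambda t^2}\Big).$$
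So $\lambda\int\log(G/\lambda)=O(z^{-2})$, and $I(G)=(1+\tau)c_1+O(1/z)$ uniformly in $\tau$. By continuity, $I(G)=c_1$ for some $\tau=O(1/z)$. Lemma 1 then gives $G=G_L$ for a calibrated onesided $L$.

The functions $\varphi_\kappa$ and $\dot\varphi_\kappa$ are bounded, while $\dot\varphi_\kappa$, $\Gamma(\infty)-\Gamma$, $\dot\Gamma$ and $\dot G^\circ$ are in $L^2$. Hence $Q=\pi^{-1}\int(\dot G-\dot\varphi_\kappa)^2=O(1/z)$. ∎

**Proof of Theorem 3.**

Throughout, $\varepsilon=2^{-l}$ and $N=32^l=\varepsilon^{-5}$. Constants do not depend on $l$ or $n$.

*Step 1: the kernels.* Put $\alpha_1=-k_2$ and $\alpha_2=k_4/12$, with positive and negative parts $\alpha_r^\pm$. Define
$$\Lambda_l=\varepsilon\sum_{i=N+1}^{2N}(\theta_{2,l}-\theta_{2,i}),\qquad\Delta_l^\pm=\alpha_1^\pm\Gamma_{1,l}+\alpha_2^\pm\Gamma_{2,l}.$$
The function $\Lambda_l$ is a finite combination of the $\Gamma_{2,i}$, $i\ge l$, with coefficients in $[0,\varepsilon^{-4}]$. Also $0\le\dot\Lambda_l(t)\le4(t/\varepsilon)^4\rho(t/\varepsilon)$.

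Take $G_*\in\mathcal G_2$ from Lemma 2. By subadditivity and scaling,
$$I(G_*+\Lambda_l+\Delta_l^\pm/\varepsilon)\le I(G_*)+C\varepsilon.$$
Choose $l_0\ge1$ such that the right side is below $c_1$ for $l\ge l_0$. By (6) and continuity there are $\tau_l^\pm\in[0,C]$ such that
$$G_l^\pm=G_*+\tau_l^\pm\Gamma+\Lambda_l+\Delta_l^\pm/\varepsilon$$
has $I(G_l^\pm)=c_1$. Lemma 1 gives calibrated onesided kernels $L_l^\pm$ with $G_{L_l^\pm}=G_l^\pm$.

The sum $\sum_{l\ge l_0}2^{-l}(G_l^+-G_l^-)$ telescopes to
$$\Theta=\alpha_1\theta_{1,l_0}+\alpha_2\theta_{2,l_0}+\Gamma\sum_{l\ge l_0}2^{-l}(\tau_l^+-\tau_l^-),$$
and the sum of the derivatives telescopes to $\Theta'$. At zero,
$$\Theta(t)=-k_2t^2+\frac{k_4}{12}t^4+O(t^6),\qquad\varphi_\kappa(t)=1-k_2t^2+\Big(\frac{k_4}{12}+\frac{c_2}4\Big)t^4+O(t^6).$$
Hence $\varphi_\kappa-1-\Theta\in\mathcal G_A$ for some $A\ge2$. Lemma 2 writes it as $\sum_{j\le3}w_jG_{L_j}$, which defines the first three terms of (5).

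The $\dot G_l^\pm$ are uniformly bounded in $L^2$. So the series for $\psi$ converges absolutely, and its transform is $-\dot\varphi_\kappa=\varphi_\Psi$. This proves (a).

*Step 2: a common upper bound.* Write $F=G_l^\pm-G_*=F(\infty)+\varphi_g$. This function increases on $[0,\infty)$, and
$$0\le-g(0)=\frac1{2\pi}\int\{F(\infty)-F\}=\frac1{2\pi}\int\dot F\le C_0,$$
with $C_0$ independent of $l$. Let $\varphi_n$ be the empirical characteristic function. Fourier inversion gives
$$U_g(h)=\frac1{2\pi}\int\{F(ht)-F(\infty)\}|\varphi_n(t)|^2dt-\frac{g(0)}{nh}.$$
The integral increases with $h$. Therefore, for $h\ge a$,
$$\mathcal C_{G_l^\pm}(h)-\mathcal C_{G_l^\pm}(a)\ge\mathcal C_{G_*}(h)-\mathcal C_{G_*}(a)-\frac{C_0}{na}.$$

Apply Lemma 3 with $r=1$ to $\mathcal C_{G_*}$, as in the proof of Lemma 4. It gives a constant $B>1$ and events $E_n$, with probability tending to one, on which the right side is positive for all $h\ge Ba$. Each criterion is continuous and tends to infinity almost surely as $h\downarrow0$. So on $E_n$ all the $\widehat h_l^\pm$ exist and lie in $(0,Ba]$. In particular (5) converges absolutely on $E_n$.

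In Steps 3 and 4 we show that there are $l_1$ and $n_1$, depending on $f$, such that
$$\mathrm E\big[2^{-l}|\widehat h_l^+-\widehat h_l^-|1_{E_n}\big]\le Ca^{3/2}2^{-l/5}\qquad(l\ge l_1,\ n\ge n_1).\tag{16}$$
If $\varepsilon<a^{2/3}$, the left side is at most $Ba\varepsilon\le Ba^{3/2}\varepsilon^{1/4}$. So assume $\varepsilon\ge a^{2/3}$. We may take $s\le5/2$ in (B4).

*Step 3: a common centre for the pair.* Put
$$S(h)=\frac{c_2R(f'')}4h^4+\frac{1-n^{-1}}{2\pi}\int\Lambda_l(ht)|\varphi|^2dt,\qquad T_\chi(\delta)=\frac1{2\pi}\int\chi(\delta t)t^4|\varphi|^2dt.$$
Then $\dot S$ and $\ddot S-3\dot S$ both have the form
$$h^4\Big[c_2R(f'')+4(1-n^{-1})\varepsilon\sum_{i=N+1}^{2N}\{T_\chi(h/\varepsilon)-T_\chi(2^ih)\}\Big],\tag{17}$$
with $\chi=\rho$ and $\chi=\rho+\dot\rho$ respectively. For both choices, $|\chi(t)-1|\le C|t|^{1/2}$ and $t^4\chi(t)$ is bounded. Thus $T_\chi(\delta)=R(f'')+O(\delta^{1/2})$ and $T_\chi(\delta)=O(\delta^{-4})$.

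Let $h\le Ba$, so that $h/\varepsilon\le Ba^{1/3}$. For large $l$ and $n$ there are two cases.

* If $h\ge2^{-N}$, then $\sum_i|T_\chi(2^ih)|\le C$. The bracket in (17) is then at least $c\varepsilon^{-4}$.
* If $h<2^{-N}$, then $NT_\chi(h/\varepsilon)\ge NR(f'')-C$ and $\sum_iT_\chi(2^ih)\le NR(f'')+C$. The bracket is then at least $c_2R(f'')-C\varepsilon>0$.

Hence $\ddot S\ge3\dot S$ on $(0,Ba]$. The bounds on $\dot\Lambda_l$ also give $c_2R(f'')h^4\le\dot S(h)\le C\varepsilon^{-4}h^4$. So the equation $\dot S(h)=c_1/(nh)$ has a unique solution $\bar h$ in $(0,Ba]$, and $ca\varepsilon^{4/5}\le\bar h\le a$.

If $\bar h\ge2^{-N}$, the first case gives $\bar h\le Ca\varepsilon^{4/5}$. Otherwise $2^{-N}>ca^2$, so that $\varepsilon^{-5}=N\le C\log n$. Since $s>9/4$, in either event
$$\varepsilon^{-3}a^{2s-9/2}(\bar h/a)^4\le C\varepsilon^{1/5}.\tag{18}$$

For $x\le\log(Ba/\bar h)$ put
$$m(x)=e^{-x}-1+\frac{n\bar h}{c_1}\{S(\bar he^x)-S(\bar h)\}.$$
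The function $\dot S(h)/h^3$ is nondecreasing. Therefore
$$m(x)\ge e^{-x}+\frac{e^{3x}}3-\frac43\ge c\min(x^2,1)W(x),\qquad W(x)=e^{-x}+e^{3x}.$$

*Step 4: deviation from the centre.* For $G=G_l^\pm$ the construction gives
$$|\dot G(t)-\dot\Lambda_l(t)-c_2t^4|\le C\varepsilon|t/\varepsilon|^{2s},\qquad|\dot G(t)|\le C|t/\varepsilon|^s,\qquad\int\dot G^2\le C.$$
By (8), (10) and (12), for $h\le Ba$,
$$\Big\|\dot{\mathcal C}_G(h)+\frac{c_1}{nh}-\dot S(h)\Big\|\le C\Big\{\varepsilon\Big(\frac h\varepsilon\Big)^{2s}+\frac{(h/\varepsilon)^s}{n^{1/2}}+\frac1{nh^{1/2}}\Big\}\le C\Big\{\varepsilon^{-4}h^{2s}+\frac{\varepsilon^{-1/4}}{nh^{1/2}}\Big\}.$$
The last step uses $n^{-1/2}(h/\varepsilon)^s\le\varepsilon(h/\varepsilon)^{2s}+1/(n\varepsilon)$ and $\varepsilon^{-3/4}\le a^{-1/2}$.

So $Z(x)=(n\bar h/c_1)\{\mathcal C_G(\bar he^x)-\mathcal C_G(\bar h)\}$ equals $m(x)+\int_0^x\zeta$, with
$$\|\zeta(y)\|\le C\{n\varepsilon^{-4}\bar h^{2s+1}e^{2sy}+\varepsilon^{-1/4}a^{1/2}e^{-y/2}\}.$$
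The integral of $e^{2sy}/W(y)$ over $y\le\log(Ba/\bar h)$ is at most $C(a/\bar h)^{2s-3}$. Lemma 3 therefore applies with
$$\eta=C\{\varepsilon^{-4}a^{2s-4}(\bar h/a)^4+\varepsilon^{-1/4}a^{1/2}\}.$$
By (18), $\varepsilon\eta\le Ca^{1/2}\varepsilon^{1/5}$.

On $E_n$ the point $\widehat x=\log(\widehat h_l^\pm/\bar h)$ minimizes $Z$, and $|\widehat h_l^\pm-\bar h|\le Ca\min(|\widehat x|,1)$. Hence
$$\mathrm E\big[|\widehat h_l^\pm-\bar h|1_{E_n}\big]\le Ca\int_0^1\min(1,\eta^2/r^2)dr\le Ca\eta.$$
The centre $\bar h$ is the same for both signs, so (16) follows.

*Step 5: conclusion.* Cut (5) at a fixed index $J\ge l_1$. The result is a finite combination, whose function $\psi$ we call $\psi_J$. By Theorem 1(b), it satisfies (14) without $\beta_n$. By (8), the degenerate term in (14) has norm at most $Ca^{3/2}R(\psi_J-\Psi)^{1/2}$, and $R(\psi_J-\Psi)\to0$ by part (a).

By (16), the absolute values of the omitted terms have total expectation at most $Ca^{3/2}2^{-J/5}$ on $E_n$. Let first $n\to\infty$ and then $J\to\infty$. This proves the expansion in (b), both for the full series and for any truncation at $l_n\to\infty$. The central limit theorem gives the normal limit.

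Finally, (13) applied to the ISE yields
$$n\{\mathrm{ISE}(\widehat h_\infty)-\mathrm{ISE}(\widetilde h)\}=\frac{5c_1}{2a^3}(\widehat h_\infty-\widetilde h)^2+o_p(1),$$
which gives the chi-squared limit. ∎
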